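# THE IMPLICIT BIAS OF STOCHASTIC MIRROR DESCENT ON MULTICLASS SEPARABLE DATA: SHARP RATES AND A MOMENTUM THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With momentum, mini-batch normalized mirror descent (NMD) is known to select the max-margin direction of its homogeneous potential. The available margin rates are at best $T^{-1/4}$, and under independent sampling their exponent deteriorates with the sample size. We determine the sharp rates. For polynomially decaying step sizes, every batch size and every fixed positive momentum, the margin gap is $O(1/\|W_T\|)$ under both independent sampling and random reshuffling. The Bregman error is $O(1/\|W_T\|^2)$ on nondegenerate data, and has exact order $\log^2\|W_T\|/\|W_T\|^2$ on every degenerate dataset. Constant or increasing step sizes raise the margin rate to $1/T$ under reshuffling and $(\log T)/T$ under independent sampling, for every homogeneity degree. All these rates have matching lower bounds. Finally, a nonincreasing momentum schedule preserves the max-margin bias on all datasets if and only if $\log(1/\beta_t)=o(\|W_t\|)$.

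## 1 INTRODUCTION

When many classifiers fit the training data, the optimizer decides which one is returned. On separable data, gradient descent (GD) returns the Euclidean max-margin direction (Soudry et al., 2018). Mirror descent (MD) with a homogeneous potential returns the max-margin direction of the associated norm (Sun et al., 2023).

Anonymous (2026) extended this picture to multiclass NMD with mini-batches. They show that sampling can destroy the max-margin bias and that any fixed momentum $\beta\in(0,1)$ repairs it. Their rates lose in three places. The margin bound is the square root of the Bregman bound, momentum adds a lag term, and independent sampling reduces the exponent by a factor depending on $\beta$ and the sampling probabilities. They leave open both the improvement of the last rate and the case $\beta_t\to0$. We therefore ask:

*How **fast** does stochastic NMD approach the max-margin direction?*
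*How **little momentum** does it need?*

**Contributions.** Write $R_T$ for the order of growth of $\|W_T\|$.

1. We prove a margin gap of $O(1/R_T)$ and a Bregman error of $O(\log^2R_T/R_T^2)$ in every setting of Theorems 1, 3 and 4 of Anonymous (2026). This at least doubles each of their exponents. We also enlarge the step-size range and reach a last-iterate margin rate of $1/T$, or $(\log T)/T$ under independent sampling (Theorem 1).
2. We show that these rates are sharp (Theorem 2) and that the range of step-size exponents is maximal when momentum is used (Proposition 1).
3. We give a necessary and sufficient condition for max-margin convergence with vanishing momentum (Theorem 3).

## 2 RELATED WORK

**Rates for mirror descent.** Our starting point is Anonymous (2026), from which we take the model, the margin atoms, the radial growth estimates and the use of covering windows. Yang et al. (2026) obtain comparable exponents for full-gradient binary classification, improving on Sun et al. (2023). Wang et al. (2025) prove $\widetilde O(1/T)$ margin rates for weighted averages of full-gradient MD with squared $\ell_q$ potentials, with square-root rates for the direction. They obtain faster rates for accelerated full-gradient methods, to which our lower bounds do not apply.

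**Euclidean and steepest descent methods.** For constant-step GD, Soudry et al. (2018) bound the distance to the max-margin ray by $O(1)$ on almost all data and by $O(\log\log t)$ in general, while the norm grows like $\log t$. Our dichotomy is the analogue for stochastic NMD. Nacson et al. (2019) treat constant-step SGD on almost all data. For full-gradient GD with loss-normalized steps, Ji & Telgarsky (2021) prove an $O(1/T)$ margin rate, and an $O(1/T)$ directional rate for the exponential loss on almost all data. Fan et al. (2025) obtain margin rates up to $\widetilde O(T^{-1/2})$ for full-gradient normalized steepest descent. With reshuffling and momentum, Li et al. (2026) guarantee an approximate maximum margin.

**Perceptron cycling.** Our directional bound rests on the mechanism of the perceptron cycling theorem (Block & Levin, 1970). Harks (2026) derives Frank–Wolfe rates by rescaling the iteration, linearizing it, and absorbing the Taylor remainder with a robust cycling theorem. We use the same outline. Our updates, however, put random positive weight on directions that violate the cycling condition. We therefore prove a version in terms of a Lyapunov norm, in the spirit of the invariant regions of Adler et al. (2005).

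## 3 PRELIMINARIES

**Notations.** We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $e_l$ for the standard basis of $\mathbb R^k$, and $\psi^*$ for the Fenchel conjugate. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. The constants $c,C>0$ do not depend on time and may change between lines. Unless stated otherwise, they and the meaning of "large $t$" may depend on the problem and on the realized batches.

**Setup.** The data are $(x_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, with $k\ge2$. For $j=(i,l)$ in $\mathcal J:=\{(i,l):l\ne y_i\}$, define the margin atom and the margins
$$A_j:=(e_{y_i}-e_l)x_i^\top,\qquad m_j(W):=\langle A_j,W\rangle,\qquad m(W):=\min_j m_j(W).$$
The cross entropy loss is $\mathcal L=\frac1n\sum_i\ell_i$, where $\ell_i=\log(1+\sum_{l\ne y_i}e^{-m_{il}})$. Thus
$$-\nabla\ell_i(W)=\sum_{l\neq y_i}p_{il}(W)A_{il},\qquad p_{il}:=\frac{e^{-m_{il}}}{1+\sum_{l'\ne y_i}e^{-m_{il'}}}.$$

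**Mirror potential and maximum margin.**

**Definition 1.** The potential is $\psi=\|\cdot\|^L$, where $L\ge2$ and $\|\cdot\|$ is a norm on $\mathbb R^{k\times d}$. Away from the origin, $\psi$ is $C^2$ with positive definite Hessian.

This class contains all potentials of Anonymous (2026). For those, $\psi^{2/L}$ is a $C^2$ squared norm plus a positive multiple of $\|\cdot\|_F^2$. Let $\|\cdot\|_*$ be the dual norm. By conjugacy, $\nabla\psi^*$ is the inverse of $\nabla\psi$ and is homogeneous of degree $1/(L-1)$. By the inverse function theorem, it is $C^1$ with positive definite derivative away from zero. Moreover,
$$\|\nabla\psi(W)\|_*=L\|W\|^{L-1},\qquad \langle\nabla\psi(W),W\rangle=L\|W\|^L.\tag{1}$$

Let $\gamma(W):=m(W)/\|W\|$. On separable data it has maximum $\widehat\gamma>0$, attained at a unique unit vector $\widehat W$. We write $V_t:=W_t/\|W_t\|$ and $D_\psi(A,B):=\psi(A)-\psi(B)-\langle\nabla\psi(B),A-B\rangle$. Taylor's theorem gives
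$$D_\psi(\widehat W,V)\asymp D_\psi(V,\widehat W)\asymp\|V-\widehat W\|^2\qquad(V\to\widehat W).\tag{2}$$

Let $\mathcal P:=\operatorname{conv}\{A_j\}$. By the minimax theorem, $\widehat\gamma=\min_{A\in\mathcal P}\|A\|_*$. A minimizer satisfies $\widehat\gamma\le\langle A,\widehat W\rangle\le\|A\|_*=\widehat\gamma$. Since the norm is differentiable at $\widehat W$, the minimizer is unique and equals
$$U:=\widehat\gamma\,\nabla\psi(\widehat W)/L.$$

**Definition 2.** A *dual solution* is a probability vector $\lambda$ on $\mathcal J$ with $\sum_j\lambda_jA_j=U$. Let $\mathcal J_0$ be the union of the supports of all dual solutions. It is contained in $\mathcal J_1:=\{j:m_j(\widehat W)=\widehat\gamma\}$. The data are *nondegenerate* if $\mathcal J_0=\mathcal J_1$, and *degenerate* otherwise.

**Mirror descent.** Let $\widehat g_t$ be the average of $\nabla\ell_i(W_t)$ over a batch $\mathcal B_t$ of size $s$, and let $\Theta_t:=\nabla\psi(W_t)$. From an arbitrary $W_0$ and $M_{-1}=0$, NMD iterates
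$$M_t=\beta_tM_{t-1}+(1-\beta_t)\widehat g_t,\qquad \Theta_{t+1}=\Theta_t-\eta_tM_t/\|M_t\|_*,\tag{3}$$
with $\eta_t=\eta_0\max\{1,t\}^{-a}$ and $\eta_0>0$. Put
$$S_T:=\sum_{t<T}\eta_t,\qquad R_T:=S_T^{1/(L-1)}\asymp\begin{cases}T^{(1-a)/(L-1)},&a<1,\\(\log T)^{1/(L-1)},&a=1.\end{cases}$$

**Assumptions.**

**Assumption 1.** *Some $W$ satisfies $m(W)>0$.*

**Assumption 2.** *The batches follow one of three schemes.*

- *Full gradients: $\mathcal B_t=[n]$.*
- *Random reshuffling: $s$ divides $n$, and each epoch cuts an independent uniform permutation into batches.*
- *Independent sampling: all indices are drawn independently from a distribution $\pi$ with positive entries.*

**Assumption 3.** *The deterministic sequence $\beta_t\in[0,1)$ is nonincreasing. It is positive unless full gradients are used.*

**Assumption 4.** *The step sizes are either* subcritical, *meaning $2-L<a\le1$, or* critical, *meaning $a=2-L$ and $\eta_0<c_*(\log(1/\beta_0))^{L-1}$.*

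The constant $c_*>0$ depends only on $\psi$ and the data, and is given in Lemma A.1. There is no restriction on $\eta_0$ in the subcritical case or when $\beta_0=0$. All schedules in Anonymous (2026) have $0<a\le1$ and are subcritical.

## 4 MAIN RESULTS

We treat fixed momentum first and vanishing momentum second.

### 4.1 IMPLICIT BIAS OF NMD WITH FIXED MOMENTUM

Let $\phi_T:=\log T$ when critical steps are combined with independent sampling, and $\phi_T:=1$ in all other cases. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Theorem 1.** *Suppose that Assumptions 1 to 4 hold with $\beta_t\equiv\beta$. Then, almost surely, $\|W_T\|\asymp R_T$, $\mathcal L(W_T)\to0$, and*
$$\widehat\gamma-\gamma(W_T)=O\Big(\frac{\phi_T}{R_T}\Big),\qquad D_\psi(\widehat W,V_T)=O\Big(\frac{\log^2R_T}{R_T^2}\Big).$$
*On nondegenerate data, $D_\psi(\widehat W,V_T)=O(\phi_T^2/R_T^2)$. Under reshuffling, these statements hold for every sequence of permutations.*

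Critical steps are constant for $L=2$ and increasing for $L>2$. They give $R_T\asymp T$. The margin gap is then $O(1/T)$ under reshuffling and $O((\log T)/T)$ under independent sampling, and the Bregman error is $O(\log^2T/T^2)$.

**Comparison with earlier rates.** For $0<a<1$, let $\zeta:=(1-a)/(L-1)$ and $\chi:=-s\log(1-\min_i\pi_i)$. The table lists decay exponents in $T$, ignoring logarithms. Each earlier margin exponent is half of the earlier Bregman exponent.

| Setting | Bregman, Anonymous (2026) | Bregman, Theorem 1 | Margin, Theorem 1 |
|---|---|---|---|
| Full gradients, $\beta=0$ | $\zeta$ | $2\zeta$ | $\zeta$ |
| Full gradients or reshuffling, $\beta>0$ | $\min\{\zeta,1-\zeta\}$ | $2\zeta$ | $\zeta$ |
| Independent sampling | $\min\{\zeta,\frac{\chi\min\{1-\zeta,1-a\}}{\chi+\log(1/\beta)}\}$ | $2\zeta$ | $\zeta$ |

For example, take $L=2$, $a=1/2$, $n=500$, $s=10$, $\beta=0.9$ and uniform independent sampling. The margin guarantee improves from about $T^{-0.04}$ to $T^{-1/2}$. The next theorem shows that no further improvement is possible.

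**Theorem 2.** *In the setting of Theorem 1, the following hold almost surely.*

*(i) If $\phi_T=1$, then on every degenerate dataset*
$$D_\psi(\widehat W,V_T)\asymp \log^2R_T/R_T^2.$$

*(ii) Suppose that the data are nondegenerate and have a unique dual solution $\lambda$. Suppose that $\lambda$ charges at least two samples and that $\lambda_{il}>\lambda_{il'}>0$ for some $i,l,l'$. Then*
$$\limsup_{T\to\infty}\frac{R_T}{\phi_T}\big(\widehat\gamma-\gamma(W_T)\big)>0,\qquad\limsup_{T\to\infty}\frac{R_T^2}{\phi_T^2}D_\psi(\widehat W,V_T)>0.$$

**Data construction.** Degenerate datasets exist for every potential when $d\ge2$ (Section C.2). For part (ii), take $\psi=\|\cdot\|_F^L$, $n=k=d=3$, $y_i=i$, and inputs $(1,0,0)$, $(1/2,\sqrt3/2,0)$, $(0,0,1)$. The six atoms are linearly independent, and
$$\tfrac89(A_{12}+A_{21})+\tfrac29(A_{13}+A_{23})+\tfrac13(A_{31}+A_{32})$$
has all six margins equal to one. By the KKT conditions it is a positive multiple of $U$, and its normalized coefficients form the unique dual solution.

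The range of $a$ is also maximal. For $a>1$ the iterates stay bounded. At the other end, the following holds.

**Proposition 1.** *Fix $d\ge2$, $\psi$ and a sampling scheme. There are a separable dataset and a constant $c^*$ with the following property for every constant $\beta\in(0,1)$. If $a<2-L$, or if $a=2-L$ and $\eta_0>c^*(\log(1/\beta))^{L-1}$, then almost surely $V_T\not\to\widehat W$.*

### 4.2 IMPLICIT BIAS OF NMD WITH VANISHING MOMENTUM

Set $\Lambda_t:=1+\log(1/\beta_t)$ for the two mini-batch schemes, and $\Lambda_t:=1$ for full gradients.

**Theorem 3.** *Fix $d\ge2$, a potential, a batch size, subcritical step sizes, either mini-batch scheme, and a nonincreasing sequence $\beta_t\in(0,1)$.*

*(i) If $\log(1/\beta_t)=o(R_t)$, then on every separable dataset, almost surely, $V_T\to\widehat W$ and*
$$D_\psi(\widehat W,V_T)=O\Big(\frac{\Lambda_T^2\log^2R_T}{R_T^2}\Big),\qquad\widehat\gamma-\gamma(W_T)=O\Big(\frac{\Lambda_T}{R_T}+\frac{\Lambda_T^2\log^2R_T}{R_T^2}\Big).$$

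*(ii) Otherwise, there is a separable dataset on which, from every initialization, almost surely $V_T\not\to\widehat W$.*

**Effect of momentum.** For $L=2$ and $a=1/2$, the schedule $\beta_t=\exp(-(t+1)^{0.49})$ preserves the bias. The schedule $\exp(-c\sqrt{t+1})$ can lose it for every $c>0$. So momentum does not need to average out the sampling noise. The gradient of a non-support sample is exponentially small in $R_t$ relative to that of a support sample, and momentum only needs to keep the latter dominant until it is sampled again.

## 5 CONCLUSION

For subcritical steps and fixed positive momentum, mini-batch NMD has the same sharp rates as full-gradient NMD. At critical steps, independent sampling costs exactly one logarithm in the worst-case margin gap. Nonincreasing momentum may vanish at any rate subexponential in the weight norm, and no faster.

These results are asymptotic. Their constants depend on the data, the dimension, the batch size and the momentum, and may be large. We have not matched the constants $c_*$ and $c^*$ or treated potentials with singular Hessians.

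# APPENDIX

## A TECHNICAL FOUNDATIONS

### A.1 LOSS AND MIRROR GEOMETRY

Let $w_{i,t}$ be the multiplicity of $i$ in $\mathcal B_t$ divided by $s$. Then $-M_t=\sum_jh_{j,t}A_j$, where, for $j=(i,l)$,
$$h_{j,t}=\sum_{u\le t}(1-\beta_u)\Big(\prod_{v=u+1}^t\beta_v\Big)w_{i,u}\,p_j(W_u).\tag{A.1}$$
Set $h_t:=\sum_jh_{j,t}>0$, $q_{j,t}:=h_{j,t}/h_t$ and $\bar A_t:=\sum_jq_{j,t}A_j\in\mathcal P$. With $C_A:=\max_j\|A_j\|_*$, the update (3) becomes
$$\Theta_{t+1}=\Theta_t+\alpha_t\bar A_t,\qquad\alpha_t:=\eta_t/\|\bar A_t\|_*\in[\eta_t/C_A,\ \eta_t/\widehat\gamma].\tag{A.2}$$
We write $\tau_T:=\sum_{t<T}\alpha_t\asymp S_T$, $r_t:=\|W_t\|$ and $\omega_t:=\eta_tR_t/S_t$.

For every $a\le1$ we have $\eta_t/S_t\to0$ and $\sum_{t\ge1}\eta_tS_t^{-2}<\infty$. For subcritical steps, $\omega_t=O(t^{-\varepsilon})$ for some $\varepsilon>0$. For critical steps, $\omega_t\to((L-1)^{L-2}\eta_0)^{1/(L-1)}$.

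**Lemma A.1.** *Under Assumption 1, there are $c_1,C_1>0$ depending only on $\psi$ and the data such that, for every $a\le1$ and large $t$,*
$$c_1R_t\le r_t\le R_t,\qquad\|W_{t+1}-W_t\|\le C_1\omega_t.$$
*Put $c_*:=(C_AC_1)^{1-L}(L-1)^{2-L}$. Under Assumption 4, there is $b>0$ with $\beta_0e^b<1$ and*
$$|m_j(W_t)-m_j(W_u)|\le C+b(t-u)\qquad(j\in\mathcal J,\ 0\le u\le t).\tag{A.3}$$

*Proof.* By (A.2) and $\langle\bar A_t,\widehat W\rangle\ge\widehat\gamma$,
$$\langle\Theta_0,\widehat W\rangle+\widehat\gamma S_t/C_A\le\|\Theta_t\|_*\le\|\Theta_0\|_*+S_t.$$
Together with (1), this bounds $r_t$. For large $t$, the dual norm is at least $\widehat\gamma S_t/(2C_A)$ on the segment $[\Theta_t,\Theta_{t+1}]$. The Hessian of $\psi^*$ is homogeneous of degree $\frac1{L-1}-1\le0$, so integrating it along the segment bounds the step.

Assumption 4 gives $\limsup_tC_AC_1\omega_t<\log(1/\beta_0)$. Choose $b$ strictly between these two numbers and sum the step bounds. The finitely many early steps contribute the constant in (A.3). □

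### A.2 SAMPLE COVERAGE AND MOMENTUM WEIGHTS

Assumptions 1 to 4 are in force in this subsection. Let $K_t$ be the least $K\in\{0,\dots,t\}$ such that $\mathcal B_{t-K},\dots,\mathcal B_t$ contain every sample, with $K_t:=t+1$ if there is none. Put $J_{t,K}:=\mathbf 1\{K_t\ge K\}$.

Since $\sum_{t<T}t|\eta_t-\eta_{t+1}|+T\eta_T=O(S_T)$, summation by parts gives, for any sequence $(y_t)$,
$$T^{-1}\sum_{t<T}y_t\to y\quad\Longrightarrow\quad S_T^{-1}\sum_{t<T}\eta_ty_t\to y.\tag{A.4}$$

**Lemma A.2.** *Almost surely, $K_t\le t$ for large $t$, and:*

*(i) $\lim_{K\to\infty}\limsup_TS_T^{-1}\sum_{t<T}\eta_tJ_{t,K}=0$.*

*(ii) For some $C_0$, $\sum_{t\ge1}\eta_t\mathbf 1\{K_t\ge C_0\log S_t\}<\infty$.*

*(iii) For every $\theta>0$ there is $K$ with $\max_{1\le u\le v\le T}\sum_{t=u}^v\omega_t(J_{t,K}-\theta)\le C\phi_T$ for large $T$.*

*Under reshuffling, this holds for every sequence of permutations.*

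*Proof.* Full gradients give $K_t=0$ and reshuffling gives $K_t\le2n/s$, so only independent sampling needs an argument. There, a union bound gives $\mathbb P(K_t\ge x)\le ne^{-\chi x}$ for all $x\geq0$, with some $\chi>0$. Borel–Cantelli gives $K_t\le t$ eventually. With $C_0=2/\chi$, the series in (ii) has finite expectation.

For $t\ge K$, the variables $J_{t,K}$ are i.i.d. within each residue class modulo $K$. The strong law and (A.4) give (i).

For (iii), it suffices to treat rational $\theta$. Choose $K$ with $ne^{-\chi K}\le\theta/2$. For $x\in[0,1]$,
$$\mathbb E\,e^{x(J_{t,K}-\theta)}\le e^{-x\theta}\big(1+\tfrac\theta2(e^x-1)\big)\le1.$$
Fix $u\ge K$ and let $\bar\omega_u:=\sup_{t\ge u}\omega_t$. Within one residue class, starting from time $u$, the partial products of $\exp(\omega_t(J_{t,K}-\theta)/\bar\omega_u)$ form a nonnegative supermartingale. By the maximal inequality, they ever exceed $u^2$ with probability at most $u^{-2}$. A union bound over the classes and Borel–Cantelli give
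$$\sup_{v\geq u}\sum_{t=u}^v\omega_t(J_{t,K}-\theta)\le2K\bar\omega_u\log u$$
for large $u$. Earlier starting times add a constant. The right side is bounded for subcritical steps, and is $O(\log T)$ for critical steps when $u\le T$. □

Let $m_+:=\max\{m,0\}$ and define the gaps $g_{j,t}:=m_j(W_t)-m_+(W_t)$. The next lemma shows that the update concentrates on atoms with small gap.

**Lemma A.3.** *Almost surely, the weights satisfy the following.*

*(i) $h_{j,t}\le Ce^{-m_j(W_t)}$ for all $j$ and $t$.*

*(ii) If $i\in\mathcal B_t$ and $m(W_t)\ge0$, then $h_{il,t}\ge ce^{-m_{il}(W_t)}$ for all $l\neq y_i$.*

*(iii) With $\xi_t:=C(1+K_t)\Lambda_t$ for a suitable $C$, for large $t$,*
$$q_{j,t}\le e^{\xi_t-g_{j,t}},\qquad\langle\bar A_t,W_t\rangle\le m_+(W_t)+2\xi_t.\tag{A.5}$$

*Proof.* By (A.1), (A.3) and $p_j\le e^{-m_j}$,
$$h_{j,t}\le Ce^{-m_j(W_t)}\sum_{u\le t}(\beta_0e^b)^{t-u}.$$
This proves (i). For (ii), keep the term $u=t$ and note that the denominator of $p_{il}$ is at most $k$.

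For (iii), let $(i,l)$ attain $m(W_t)$ and choose $u\in[t-K_t,t]$ with $i\in\mathcal B_u$. Then
$$\sum_{l'\neq y_i}p_{il'}(W_u)\ge\frac1{1+e^{m_{il}(W_u)}}\ge c\,e^{-m_+(W_t)-bK_t}.$$
The coefficient of these terms in (A.1) is at least $(1-\beta_0)\beta_t^{K_t}/s$, with $0^0=1$. Dividing (i) by the resulting lower bound on $h_t$ gives the first inequality. It implies
$$\sum_jq_{j,t}g_{j,t}\le\xi_t-\sum_jq_{j,t}\log q_{j,t}\le\xi_t+\log|\mathcal J|.$$
This gives the second inequality once the constant in $\xi_t$ exceeds $\log|\mathcal J|$. □

### A.3 A CYCLING NORM

**Lemma A.4.** *Let $\mathcal Z$ be a finite subset of a $D$-dimensional Euclidean space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. There are a norm $N$ and $\delta>0$ such that*
$$z\in\mathcal Z,\quad(z,x)\le\delta|x|,\quad0\le\alpha\le\delta|x|\quad\Longrightarrow\quad N(x+\alpha z)\le N(x).$$

*Proof.* We may assume that $\mathcal Z$ contains a nonzero vector. Let $E$ range over the spans of subsets of $\mathcal Z$, including $\{0\}$, and let $P_E$ be the orthogonal projection onto $E^\perp$. Put
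$$b_0:=\min_{E,\ z\in\mathcal Z\setminus E}|P_Ez|>0,\qquad b_1:=\max_{z\in\mathcal Z}|z|,\qquad\vartheta:=\frac{b_0}{4b_1}\le\frac14.$$
Let $\varepsilon_0:=0$ and $\varepsilon_i:=\vartheta^{D+1-i}$ for $1\le i\le D$, so that $\varepsilon_i\le\vartheta\varepsilon_{i+1}$. Define
$$N(y):=\max_E\frac{|P_Ey|}{\sqrt{1-\varepsilon_{\dim E}^2}}.$$
This is a maximum of seminorms and $N\ge|\cdot|$, so $N$ is a norm.

Let $y\ne0$, let $E$ attain the maximum, and put $i:=\dim E$ and $v:=P_Ey$. With $\delta_0:=b_0\varepsilon_1/4$, we claim that
$$z\in\mathcal Z,\quad(z,v)>0\quad\Longrightarrow\quad(z,y)\ge\delta_0|y|.\tag{A.6}$$
Since $|v|^2=(1-\varepsilon_i^2)N(y)^2\ge(1-\varepsilon_i^2)|y|^2$, we have $|y-v|\le\varepsilon_i|y|$. If $(z,v)>0$, then $z\notin E$, and $E':=E+\mathbb Rz$ has dimension $i+1$. Hence
$$\frac{(z,v)^2}{|P_Ez|^2}=|v|^2-|P_{E'}y|^2\ge(\varepsilon_{i+1}^2-\varepsilon_i^2)N(y)^2\ge\tfrac14\varepsilon_{i+1}^2|y|^2.$$
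Therefore $(z,y)\ge(b_0\varepsilon_{i+1}/2-b_1\varepsilon_i)|y|\ge b_0\varepsilon_{i+1}|y|/4$, which proves (A.6).

Choose $\delta>0$ with $\delta(1+b_1^2)<\delta_0(1-\delta b_1)$. Let $x,z,\alpha$ satisfy the hypotheses. The case $x=0$ is trivial. Otherwise $y:=x+\alpha z$ is nonzero and
$$(z,y)\le\delta(1+b_1^2)|x|<\delta_0|y|.$$
For the corresponding $E$ and $v$, (A.6) gives $(z,v)\le0$. Thus
$$|P_Ex|^2=|v|^2-2\alpha(z,v)+\alpha^2|P_Ez|^2\ge|v|^2,$$
and so $N(x)\ge N(y)$. □

## B PROOFS OF THE UPPER BOUNDS

In this appendix, Assumptions 1 to 4 hold and $\Lambda_t=o(R_t)$. Note that $\Lambda_t$ is nondecreasing. We fix a batch sequence satisfying Lemma A.2, after which all arguments are deterministic.

### B.1 DIRECTIONAL CONVERGENCE

**Lemma B.1.** *We have $\Theta_T/\tau_T\to U$ and $V_T\to\widehat W$.*

*Proof.* By (1), for large $t$,
$$\|\Theta_{t+1}\|_*=\langle\Theta_{t+1},V_{t+1}\rangle\le\|\Theta_t\|_*+\alpha_t\langle\bar A_t,V_{t+1}\rangle.$$
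Lemma A.1 gives $V_{t+1}-V_t\to0$. Fix $K$. At times with $K_t<K$, (A.5) and $m_+(W_t)\le\widehat\gamma r_t$ give $\langle\bar A_t,V_{t+1}\rangle\le\widehat\gamma+o(1)$. At other times this quantity is at most $C_A$. Summing over $t$ and then letting $K\to\infty$ by Lemma A.2(i), we get $\limsup\|\Theta_T\|_*/\tau_T\le\widehat\gamma$.

By (A.2), $\Theta_T/\tau_T$ is bounded and its limit points lie in $\mathcal P$. They therefore all equal $U$. Finally, $\nabla\psi^*(U)=\rho\widehat W$ for some $\rho>0$, so $V_T\to\widehat W$. □

In particular, $m_+(W_t)=m(W_t)$ for large $t$. Define
$$Z_j:=A_j-U,\qquad X_t:=\Theta_t-\tau_tU,\qquad H:=\nabla^2\psi^*(U)\succ0,\qquad\mu_t:=\tau_t^{\frac1{L-1}-1}.$$
The sequence $\mu_t\asymp R_t/S_t$ is nonincreasing, and $\sigma_t:=\alpha_t\mu_t\asymp\omega_t$ is bounded. We use the inner product $(X,Y):=\langle X,HY\rangle$ and its norm $|\cdot|$. By (A.2), homogeneity and $X_t=o(\tau_t)$,
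$$X_{t+1}=\sum_jq_{j,t}(X_t+\alpha_tZ_j),\qquad W_t=\mu_t\big(\tau_t\rho\widehat W+HX_t+o(|X_t|)\big).\tag{B.1}$$
Consequently,
$$\|V_t-\widehat W\|\le C|X_t|/\tau_t\le C\mu_t|X_t|/R_t.\tag{B.2}$$

We also define the margin deficit
$$G_t:=\langle U,W_t\rangle-m(W_t)=\max_j\langle-Z_j,W_t\rangle\ge0.$$
For large $t$, we have $g_{j,t}=\langle Z_j,W_t\rangle+G_t$. Since $\langle U,\widehat W-V_t\rangle=(\widehat\gamma/L)D_\psi(V_t,\widehat W)$,
$$\widehat\gamma-\gamma(W_t)=\frac{G_t}{r_t}+\frac{\widehat\gamma}LD_\psi(V_t,\widehat W).\tag{B.3}$$

### B.2 DIRECTIONAL ERROR AND MARGIN DEFICIT

**Lemma B.2.** *We have $\mu_T|X_T|=O(\Lambda_T\log S_T)$.*

*Proof.* Take $N$ and $\delta$ from Lemma A.4 with $\mathcal Z=\{Z_j\}$. Call $j$ *bad* at time $t$ if $(Z_j,X_t)>\delta|X_t|$. Since $\langle Z_j,\widehat W\rangle\ge0$, (B.1) shows that, for large $t$, every bad $j$ satisfies
$$g_{j,t}\ge\langle Z_j,W_t\rangle\ge\tfrac\delta2\mu_t|X_t|.$$

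Let $Y_t:=C_2\Lambda_t\log S_t/\mu_t$, which is eventually positive and nondecreasing. Suppose that $t$ is large and $|X_t|\ge Y_t$. Since $\sigma_t$ is bounded, $\alpha_t\le\delta Y_t\le\delta|X_t|$. Choose $C_2$ large enough that, if also $K_t<C_0\log S_t$, then (A.5) gives $q_{j,t}\le S_t^{-2}$ for every bad $j$. By convexity of $N$ and Lemma A.4,
$$N(X_{t+1})-N(X_t)\le C\alpha_t\sum_{j\text{ bad}}q_{j,t}\le C\eta_t\big(S_t^{-2}+\mathbf 1\{K_t\ge C_0\log S_t\}\big).$$
The right side is summable by Lemma A.2(ii).

If instead $|X_t|<Y_t$, then $N(X_{t+1})\le CY_t$. Sum the increments from the last such time before $T$, or from a fixed large time if there is none. This gives $N(X_T)\le CY_T+C$. □

**Lemma B.3.** *We have $G_T=O(\Lambda_T+\phi_T)$.*

*Proof.* Consider the polyhedral cone $\mathcal C:=\{W:\langle Z_j,W\rangle\ge0\text{ for all }j\}$ and the norm $|W|_-:=\langle W,H^{-1}W\rangle^{1/2}$. Let $\Pi_t$ be the point of $\mathcal C$ nearest to $W_t$ in this norm, and let $F_t:=|W_t-\Pi_t|_-$.

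By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. The converse bound is immediate. Hence, for some $c_H>0$,
$$c_HF_t\le G_t\le CF_t.$$

Integrating $\nabla^2\psi^*$ over $[\Theta_t,\Theta_{t+1}]$ and using Lemma B.1 gives
$$W_{t+1}=W_t+\sigma_tHU+\sigma_tH\bar Z_t+o(\sigma_t),\qquad\bar Z_t:=\bar A_t-U.$$
By Euler's identity, $HU=\rho\widehat W/(L-1)\in\mathcal C$. Thus $\Pi_t+\sigma_tHU\in\mathcal C$, and
$$F_{t+1}\le|W_t-\Pi_t+\sigma_tH\bar Z_t|_-+o(\sigma_t).\tag{B.4}$$
In particular, $F_{t+1}\le F_t+C'\omega_t$ for some $C'$.

Next, $\langle\bar Z_t,\Pi_t\rangle\ge0$ and (A.5) give
$$\langle\bar Z_t,W_t-\Pi_t\rangle\le\langle\bar A_t,W_t\rangle-m(W_t)-G_t\le2\xi_t-c_HF_t.$$
Expand the squared norm in (B.4) and use $\sqrt{F^2+x}\le F+x/(2F)$. When $F_t>0$, this yields
$$F_{t+1}\le F_t+\sigma_t\Big(-c_H+\frac{2\xi_t+C\sigma_t}{F_t}+o(1)\Big).$$
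So there is $c'>0$ with the following property. For each $K$ there is $C_K$ such that, for large $t$, the conditions $K_t<K$ and $F_t\ge C_K\Lambda_t$ imply $F_{t+1}\le F_t-c'\omega_t$.

Put $\theta:=c'/(c'+C')$, which does not depend on $K$, and take $K$ from Lemma A.2(iii). For large $t$,
$$F_t\ge C_K\Lambda_t\quad\Longrightarrow\quad F_{t+1}-F_t\le(c'+C')\,\omega_t(J_{t,K}-\theta).$$
If $F_t<C_K\Lambda_t$, then $F_{t+1}\le C\Lambda_t$. Summing from the last such time as before gives $F_T\le C\Lambda_T+C\phi_T$. □

### B.3 PROOFS OF THEOREMS 1 AND 3(i)

Lemmas B.1 to B.3, together with (2), (B.2) and (B.3), prove Theorem 3(i). With $\Lambda_t$ constant, they prove the two displayed bounds of Theorem 1. Lemma A.1 gives the norm growth, and $\mathcal L(W_T)\le(k-1)e^{-m(W_T)}\to0$.

It remains to treat nondegenerate data with constant $\beta$. We first derive two estimates that hold for all data. If $j\notin\mathcal J_1$, then $g_{j,t}\ge cR_t$ for large $t$. By (A.5), $q_{j,t}\le S_t^{-2}$ for large $t$ with $K_t<C_0\log S_t$. Lemma A.2(ii) therefore gives
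$$\sum_t\alpha_t\sum_{j\notin\mathcal J_1}q_{j,t}<\infty,\qquad\text{and hence}\qquad\langle X_T,\widehat W\rangle=O(1).\tag{B.5}$$

Let $\Gamma_T:=\sum_{t<T}\alpha_t\sum_{j\notin\mathcal J_0}q_{j,t}$ and $E_0:=\operatorname{span}\{Z_j:j\in\mathcal J_0\}$. Write $X_T=X_T^\parallel+X_T^\perp$, orthogonally for $(\cdot,\cdot)$, with $X_T^\parallel\in E_0$. By (B.1), $|X_T^\perp|\le C(1+\Gamma_T)$.

Averaging dual solutions shows that a strictly positive combination of $\{Z_j\}_{j\in\mathcal J_0}$ vanishes. Hence $\max_{j\in\mathcal J_0}(-Z_j,X)>0$ for every nonzero $X\in E_0$. By compactness, this maximum is at least $c|X|$. Since $\langle Z_j,\widehat W\rangle=0$ on $\mathcal J_0$, (B.1) gives $G_T\ge\mu_T(c|X_T^\parallel|-o(|X_T|))$. Combining the two components and absorbing the remainder, we obtain
$$\mu_T|X_T|\le C(G_T+\mu_T+\mu_T\Gamma_T).\tag{B.6}$$

On nondegenerate data, $\Gamma_T$ is bounded by (B.5). Thus $\mu_T|X_T|=O(\phi_T)$, and (2) and (B.2) finish the proof. □

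## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 2

**Part (i).** Choose $j_0=(i_0,l_0)\in\mathcal J_1\setminus\mathcal J_0$. Since $G_t=O(1)$, equations (B.1) and (B.6) give $g_{j_0,t}\le C(1+\mu_t\Gamma_t)$. By Lemma A.3(i) and (ii), for large $t$ with $i_0\in\mathcal B_t$,
$$q_{j_0,t}\ge ce^{-g_{j_0,t}}\ge ce^{-C\mu_t\Gamma_t}.$$
Such times have a positive limiting frequency. By (A.4), those with $t<T$ and $S_t\ge S_T/2$ have total step size at least $cS_T$. They also satisfy $\mu_t\Gamma_t\le C\mu_T\Gamma_T$. Hence $y:=\mu_T\Gamma_T$ obeys $y\ge cR_Te^{-Cy}$, so that
$$\mu_T\Gamma_T\ge c\log R_T\quad\text{for large }T.\tag{C.1}$$

The point $U$ lies in the relative interior of a unique face of $\mathcal P$, and $\mathcal J_0$ indexes exactly the atoms in that face. Faces of polytopes are exposed. So there is $Q$ with $\langle Z_j,Q\rangle=0$ on $\mathcal J_0$ and $\langle Z_j,Q\rangle>0$ elsewhere. It follows that $\langle X_T,Q\rangle\ge c\Gamma_T-C$.

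Put $Q':=Q-\langle U,Q\rangle\widehat W/\widehat\gamma$, so that $\langle U,Q'\rangle=0$. Using (1), (B.5) and (C.1),
$$\langle\nabla\psi(V_T)-\nabla\psi(\widehat W),Q'\rangle=\frac{L\langle X_T,Q'\rangle}{\|\Theta_T\|_*}\ge\frac{c\,\Gamma_T}{S_T}\ge\frac{c\log R_T}{R_T}.$$
Since $\nabla\psi$ is Lipschitz near $\widehat W$, the same lower bound holds for $\|V_T-\widehat W\|$ up to a constant. Now apply (2) and Theorem 1.

**Part (ii).** The margin gap is at most $C_A\|V_T-\widehat W\|$, so it suffices to prove the first claim. If it fails, (B.3) gives $G_t=o(\phi_t)$. Since $G_t=\sum_j\lambda_jg_{j,t}$ and the gaps are eventually nonnegative,
$$g_{j,t}=o(\phi_t)\quad\text{whenever }\lambda_j>0.\tag{C.2}$$

*The case $\phi_t=1$.* Choose $1<\kappa<\lambda_{il}/\lambda_{il'}$. By (C.2), $p_{il}(W_u)\le\kappa p_{il'}(W_u)$ for large $u$. So (A.1) gives $h_{il,t}-\kappa h_{il',t}\le C\beta^t$ for large $t$. Lemma A.3(ii) and (A.3) give $h_t\ge ce^{-bt}$. As $\beta e^b<1$, we obtain $q_{il,t}\le\kappa q_{il',t}+o(1)$.

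By Lemma B.1, every limit point of the probability vectors $\tau_T^{-1}\sum_{t<T}\alpha_t(q_{j,t})_j$ is a dual solution. They therefore converge to $\lambda$. Hence $\lambda_{il}\le\kappa\lambda_{il'}$, a contradiction.

*The case $\phi_t=\log t$.* Cut $[2^\nu,2^{\nu+1})$ into disjoint blocks of length $2K$, where $K=\lfloor c\nu\rfloor$ and $c$ is small enough that $\pi_i^{2sK}\ge2^{-\nu/2}$. The probability that no block consists entirely of sample $i$ is at most $\exp(-2^{-\nu/2}\lfloor2^\nu/(2K)\rfloor)$, which is summable. So almost surely there is such a block $[u,u+2K)$ for every large $\nu$.

Let $t\in[u+K,u+2K)$, and let $j$ belong to another sample. By Lemma A.3, (A.3) and (C.2),
$$h_{j,t}=\beta^{t-u+1}h_{j,u-1}\le C(\beta e^b)^Ke^{-m(W_t)},\qquad h_t\ge ce^{-m(W_t)-o(K)}.$$
Thus $q_{j,t}\to0$ uniformly over these times.

The dual solution is unique and charges another sample, so $U$ lies outside the convex hull of the atoms of sample $i$. Choose $Q$ with $\langle Z_j,Q\rangle\ge1$ on those atoms. Then
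$$\langle X_{u+2K}-X_{u+K},Q\rangle\ge c\,\eta_u\log u.$$
However, $\mu_t\asymp1/\eta_t$ for critical steps. So (B.6) and nondegeneracy give $|X_t|=o(\eta_t\log t)$, a contradiction. □

### C.2 PROOFS OF THEOREM 3(ii) AND PROPOSITION 1

**Data construction.** Fix a unit vector $v\in\mathbb R^d$. Take any separable dataset with inputs orthogonal to $v$ whose size is a multiple of $s$. For full gradients, read $s$ as $1$ in this construction. Let $\widehat W$, $\widehat\gamma$ and $U$ refer to this dataset.

For small $\varepsilon>0$, the sample $(x_1+\varepsilon v,y_1)$ has positive margin under $\widehat W$. Given $\Delta\ge0$, rescale its input so that this margin equals $\widehat\gamma+\Delta$. Add $s$ copies of it to obtain a dataset $\mathcal S_\Delta$. This leaves $\widehat W$, $\widehat\gamma$ and $U$ unchanged.

The matrix $Q:=e_{y_1}v^\top$ is orthogonal to the old atoms, and hence to $U$. Its inner product with each new atom is positive. So no dual solution charges a new atom, and in particular $\mathcal S_0$ is degenerate.

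Let $q_t^{\rm new}$ be the sum of $q_{j,t}$ over the new atoms. If $V_T\to\widehat W$, then $\Theta_T/\|\Theta_T\|_*\to U/\widehat\gamma$, so $\langle\Theta_T,Q\rangle=o(S_T)$. By (A.2),
$$V_T\to\widehat W\quad\Longrightarrow\quad\sum_{t<T}\eta_tq_t^{\rm new}=o(S_T).\tag{C.3}$$

*Proof of Theorem 3(ii).* By hypothesis, there are $\Delta>0$ and times $t_\nu\to\infty$ with $\beta_{t_\nu}\le\exp(-4\Delta R_{t_\nu})$. Use the dataset $\mathcal S_\Delta$, and let $I_\nu:=\{t\ge t_\nu:S_t\le2S_{t_\nu}\}$. For large $\nu$ and $t\in I_\nu$, we have $r_t\le R_t\le2R_{t_\nu}$. Monotonicity then gives $\beta_t\le e^{-2\Delta r_t}$.

Call $t$ *pure* if $\mathcal B_t$ contains only new samples. By the strong law, applied over iterations or over epochs, pure times almost surely have a positive limiting frequency. By (A.4), those in $I_\nu$ have total step size at least $cS_{t_\nu}$ for large $\nu$.

Suppose that $V_t\to\widehat W$. At pure times in $I_\nu$, Lemma A.3(i) and (ii) give
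$$\sum_{j\text{ old}}h_{j,t}=\beta_t\sum_{j\text{ old}}h_{j,t-1}\le e^{-(\widehat\gamma+2\Delta-o(1))r_t},\qquad\sum_{j\text{ new}}h_{j,t}\ge e^{-(\widehat\gamma+\Delta+o(1))r_t}.$$
Hence $q_t^{\rm new}\to1$ along these times, which contradicts (C.3). □

*Proof of Proposition 1.* Use the dataset $\mathcal S_1$, and suppose that $V_t\to\widehat W$. Lemma A.1 gives $m(W_t)\ge\widehat\gamma c_1R_t/2$ for large $t$. The ratio $R_t/t$ diverges if $a<2-L$, and tends to $(\eta_0/(L-1))^{1/(L-1)}$ if $a=2-L$. With $c^*:=(L-1)(4/(\widehat\gamma c_1))^{L-1}$, both cases of the proposition give $p_j(W_t)\le\beta^{2t}$ for large $t$.

By (A.1), for each $j=(i,l)$,
$$\beta^{-t}h_{j,t}=(1-\beta)\sum_{u\le t}\beta^{-u}w_{i,u}\,p_j(W_u)$$
therefore has a finite limit. The limit is positive, because almost surely every sample is drawn at least once. Thus $q_t^{\rm new}$ has a positive limit, which contradicts (C.3). □
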